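\documentclass[10pt]{article}

\usepackage[a4paper, left=35mm,right=35mm,top=34mm,bottom=34mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ta}{\widetilde\alpha}
\newcommand{\N}{\mathbb{N}}

\title{The asynchronous Parareal error bound\\ by one induction over time subintervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Parareal scheme can be run without synchronization between its time subintervals. For affine propagators with bounded linear parts $\mathcal F$ and $\mathcal G$, Magoul\`es and Gbikpi-Benissan bounded the error at iteration $k$ by $(\|\mathcal G\|+\|\mathcal F-\mathcal G\|)^{\sigma(k)}$ times the initial error, with $\sigma(k)\to+\infty$. Their assumptions are that each subinterval is updated infinitely often and that old data eventually stop being read. This note proves their theorem, under the same assumptions, by one finite induction over the subintervals. The proof uses no nested sets, macro-iterations or auxiliary convergence result, and it gives $\sigma$ explicitly from the schedule of updates. When $\|\mathcal G\|+\|\mathcal F-\mathcal G\|<1$, this exponent is the best one that depends on the schedule alone, at every iteration where the schedule does not already force the error to vanish.
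\end{abstract}

\section{Introduction}

Time-parallel methods solve an evolution problem by assigning successive time subintervals to different processors. In the Parareal scheme \cite{LMT}, each processor combines an accurate propagator $F$ with a cheap one $G$, and passes the result to its successor (see, e.g., \cite{FC,GV} for its analysis). Asynchronous iterations, which originate in \cite{CM}, remove the waiting from such exchanges by letting each processor work with the data it has. Their convergence theory for maximum-norm contractions is classical \cite{Miellou,Baudet,ElTarazi,Bertsekas,BT}.

Magoul\`es \& Gbikpi-Benissan \cite{MG} analyzed the combination of the two. Their main result \cite[Theorem 4]{MG} bounds the error reduction by a power of one constant, with an exponent that tends to infinity. Both their proof and the classical arguments follow the error of the whole vector as the iterations advance. An update improves only some components of this vector, so most of the work goes into showing that the common exponent grows.

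The aim of this note is to remove that work. We bound the entire history of one subinterval before turning to the next, and we give each subinterval its own exponent. This exponent is obtained from the preceding one by composition with indices that tend to infinity, so it tends to infinity as well.

The ingredients have precedents. Going back to the last update of a component is standard, and is done at the end of the proof in \cite{MG}. Induction along the subintervals is the usual explanation of the finite termination of Parareal (see \cite{FC} and \cite[Proposition 1]{MG}), and Robert's theorem on acyclic discrete iterations \cite[Chapter 13]{Robert} rests on the same principle. Attaching to each value a counter computed from those of its inputs recalls Lamport's logical clocks \cite{Lamport}. Our contribution is the observation that one such induction delivers the quantitative bound and the growth of its exponent together.

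Section \ref{sec:async} fixes the assumptions and reviews the existing arguments. Section \ref{sec:apr} contains the theorem and its complete proof. Section \ref{sec:perf}, on which the proof does not depend, checks that no rate of convergence has been lost, and Section \ref{sec:conclu} concludes.

\section{General asynchronous iterations}
\label{sec:async}

\subsection{Computational model}

Let $\N=\{0,1,\ldots\}$, and consider $p\ge1$ components, each updated from two possibly outdated inputs. A \emph{schedule} specifies, for each $k\in\N$, the set $P^{(k)}\subseteq\{1,\ldots,p\}$ of components updated at iteration $k$, and the iteration indices
\[
\tau_1^i(k),\ \tau_2^i(k)\in\{0,\ldots,k\}
\]
of the inputs read by component $i$. As in \cite{MG}, every schedule is assumed to satisfy, for all $i\in\{1,\ldots,p\}$,
\begin{equation}
\label{eq:ass1}
i\in P^{(k)}\quad\text{for infinitely many }k,
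\end{equation}
and
\begin{equation}
\label{eq:ass2}
\lim_{k\to+\infty}\tau_1^i(k)=\lim_{k\to+\infty}\tau_2^i(k)=+\infty.
\end{equation}
Delays may thus be unbounded, and messages may arrive out of order.

\subsection{Convergence conditions}

We recall the existing arguments for comparison only. For a maximum-norm contraction, the classical one (see, e.g., \cite{Baudet,ElTarazi,BT}) has three steps. An induction on $k$ shows that the error never exceeds its initial value. One then constructs times $k_0<k_1<\cdots$ such that, from $k_{n+1}$ on, every component has been computed from data no older than $k_n$. A second induction gains one contraction factor for each of these \emph{macro-iterations}, a notion which goes back to Miellou \cite{Miellou} (see the survey \cite{ElBaz}). Feyzmahdavian \& Johansson \cite[Section 4.4]{FJ} instead reduce the problem to a delayed scalar inequality, which they treat by separate sequence lemmas. Both approaches assume a contraction factor below $1$, and both allow arbitrary dependencies between components.

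The theorem of \cite{MG} puts no restriction on its factor $\ta$. Its proof defines $\sigma$ by a recursion on $k$, establishes the bound by induction, and then argues separately that $\sigma$ diverges. This last step is delicate. Because of idle components, $\ta^{\sigma(k)}$ is one of the terms of the maximum that defines $\ta^{\sigma(k+1)}$ in \cite[equation (15)]{MG}. For $0<\ta<1$, the recursion taken literally therefore gives $\sigma\equiv0$, and it has to be amended by returning to the last update of each idle component. Below, we start from that last update.

\section{Parareal asynchronous iterations}
\label{sec:apr}

\subsection{Computational model}

Let the coarse and fine propagators be affine maps of a normed space,
\[
G(x)=\mathcal Gx+\delta,\qquad F(x)=\mathcal Fx+\zeta,
\]
where $\mathcal G$ and $\mathcal F$ are bounded linear operators, measured in the induced norm. Given an initial value $u^{(0)}$, the sequential fine solution over $p$ time subintervals is
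\[
\lambda_0^*=u^{(0)},\qquad \lambda_i^*=F(\lambda_{i-1}^*),\quad i\in\{1,\ldots,p\}.
\]
The asynchronous Parareal iterates of \cite{MG} satisfy $\lambda_0^k=u^{(0)}$ for all $k$ and, for $i\in\{1,\ldots,p\}$,
\begin{equation}
\label{eq:apr}
\lambda_i^{k+1}=
\begin{cases}
G\bigl(\lambda_{i-1}^{\tau_1^i(k)}\bigr)+F\bigl(\lambda_{i-1}^{\tau_2^i(k)}\bigr)-G\bigl(\lambda_{i-1}^{\tau_2^i(k)}\bigr), & i\in P^{(k)},\\[2pt]
\lambda_i^k, & i\notin P^{(k)}.
\end{cases}
\end{equation}
The usual initial guess is $\lambda_i^0=G(\lambda_{i-1}^0)$, but $\lambda_1^0,\ldots,\lambda_p^0$ may be arbitrary here. We write $\|\lambda\|_\infty=\max_{1\le i\le p}\|\lambda_i\|$, and use the convention $0^0=1$.

\subsection{Convergence conditions}

\begin{theorem}[Magoul\`es \& Gbikpi-Benissan]
\label{theo:main}
Let $\ta=\|\mathcal G\|+\|\mathcal F-\mathcal G\|$. Under \eqref{eq:ass1} and \eqref{eq:ass2}, there is a function $\sigma:\N\to\N$ such that the iterates \eqref{eq:apr} satisfy
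\[
\|\lambda^k-\lambda^*\|_\infty\le\ta^{\sigma(k)}\|\lambda^0-\lambda^*\|_\infty\quad\forall k\in\N,
\qquad\quad \lim_{k\to+\infty}\sigma(k)=+\infty.
\]
It can be chosen to depend only on the schedule and on whether $\ta\le1$.
\end{theorem}

\begin{proof}
Put $e^k=\lambda^k-\lambda^*$. Let $\mu$ stand for $\min$ if $\ta\le1$ and for $\max$ otherwise, so that $\max\{\ta^m,\ta^n\}=\ta^{\mu\{m,n\}}$. We construct, by induction on $i\in\{0,\ldots,p\}$, functions $\sigma_i:\N\to\N$ with
\[
\|e_i^k\|\le\ta^{\sigma_i(k)}\|e^0\|_\infty\quad\forall k\in\N,
\qquad\quad \lim_{k\to+\infty}\sigma_i(k)=+\infty.
\]
The theorem then holds with $\sigma=\mu\{\sigma_1,\ldots,\sigma_p\}$.

Since $e_0^k=0$, any $\sigma_0$ tending to infinity will do, say $\sigma_0(k)=k+p$. Let $i\ge1$. If component $i$ is not updated before iteration $k$, then $e_i^k=e_i^0$ and we take $\sigma_i(k)=0$. Otherwise, let $l<k$ be its last update before $k$, let $a=\tau_1^i(l)$ and $b=\tau_2^i(l)$, and take
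\[
\sigma_i(k)=1+\mu\{\sigma_{i-1}(a),\sigma_{i-1}(b)\}.
\]
Subtracting $\lambda_i^*=F(\lambda_{i-1}^*)$ from \eqref{eq:apr} and using the bound for $i-1$, we get
\begin{equation}
\label{eq:step}
\|e_i^k\|=\|\mathcal Ge_{i-1}^a+(\mathcal F-\mathcal G)e_{i-1}^b\|
\le\ta\max\{\|e_{i-1}^a\|,\|e_{i-1}^b\|\}
\le\ta^{\sigma_i(k)}\|e^0\|_\infty.
\end{equation}
As $k\to+\infty$, the index $l$ eventually exists and tends to infinity by \eqref{eq:ass1}. Hence $a,b\to+\infty$ by \eqref{eq:ass2}, and $\sigma_i$ tends to infinity because $\sigma_{i-1}$ does.
\end{proof}

\begin{corollary}
Under \eqref{eq:ass1} and \eqref{eq:ass2}, if $\|\mathcal G\|+\|\mathcal F-\mathcal G\|<1$, then $\|\lambda^k-\lambda^*\|_\infty$ never exceeds its initial value and tends to $0$.
\end{corollary}
\begin{proof}
The factor $\ta^{\sigma(k)}$ is at most $1$ and tends to $0$.
\end{proof}

\begin{remark}
The propagators enter the proof only through the estimate
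\[
\|e_i^k\|\le\ta\max\{\|e_{i-1}^a\|,\|e_{i-1}^b\|\}
\]
in \eqref{eq:step}. The extensions indicated in \cite{MG} are therefore covered too. For Lipschitz propagators $F_i$ and $G_i$, possibly nonlinear and dependent on the subinterval, this estimate holds with
\[
\ta=\max_{1\le i\le p}\bigl(\operatorname{Lip}(G_i)+\operatorname{Lip}(F_i-G_i)\bigr).
\]
\end{remark}

From now on, let $d_i$ denote the function $\sigma_i$ built with $\mu=\min$. With $a$ and $b$ depending on $(i,k)$ as in the proof, this means that $d_0(k)=k+p$ and, for $i\ge1$,
\begin{equation}
\label{eq:depth}
d_i(k)=
\begin{cases}
0, & \text{if $i$ is not updated before $k$},\\
1+\min\{d_{i-1}(a),d_{i-1}(b)\}, & \text{otherwise}.
\end{cases}
\end{equation}
The function $d=\min\{d_1,\ldots,d_p\}$ depends on the schedule alone and tends to infinity. It is the exponent constructed above whenever $\ta\le1$. It also detects finite-time termination, which was obtained in \cite[Proposition 1]{MG} through nested sets.

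\begin{proposition}
\label{prop:term}
For arbitrary maps $F$ and $G$, the iterates \eqref{eq:apr} satisfy $\lambda^k=\lambda^*$ whenever $d(k)\ge p$. Under \eqref{eq:ass1} and \eqref{eq:ass2}, this is the case for all large $k$.
\end{proposition}
\begin{proof}
We show by induction on $i$ that $d_i(k)\ge i$ implies $\lambda_i^k=\lambda_i^*$. This is clear for $i=0$. If $d_i(k)\ge i\ge1$, then $i$ is updated before $k$, and both $d_{i-1}(a)$ and $d_{i-1}(b)$ are at least $i-1$. Both inputs of the last update thus equal $\lambda_{i-1}^*$, and \eqref{eq:apr} gives $\lambda_i^k=F(\lambda_{i-1}^*)=\lambda_i^*$. The last assertion follows from $d(k)\to+\infty$.
\end{proof}

\section{Performance analysis}
\label{sec:perf}

\subsection{Convergence rate}

In view of finite-time termination, the bound of Theorem \ref{theo:main} for $\ta<1$ could be met by an exponent that stays at $0$ until the error vanishes. Such an exponent would say nothing about speed. The exponent $d$, in contrast, is at least the number of macro-iterations counted by the classical argument.

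\begin{proposition}
\label{prop:macro}
Let $0=k_0<k_1<\cdots$ be integers such that, for all $n\in\N$ and $k\ge k_{n+1}$, every component $i\ge1$ is updated before $k$, and its last such update reads indices $a,b\ge k_n$. Then $d(k)\ge n$ for all $n\in\N$ and $k\ge k_n$.
\end{proposition}
\begin{proof}
We prove the claim for each $d_i$ by induction on $i$. For $k\ge k_n$, we have $d_0(k)\ge k_n\ge n$. For $i\ge1$, the case $n=0$ is trivial. If $n\ge1$, then $a,b\ge k_{n-1}$, and \eqref{eq:depth} gives $d_i(k)\ge1+(n-1)$.
\end{proof}

We recover in particular the familiar geometric rate for bounded delays.

\begin{corollary}
Let $B\ge1$ and $D\ge0$ be integers. Assume that $\ta\le1$, that each component is updated at least once in any $B$ consecutive iterations, and that $\tau_1^i(k),\tau_2^i(k)\ge k-D$ for all $i$ and $k$. Then
\[
\|\lambda^k-\lambda^*\|_\infty\le\ta^{\lfloor k/(B+D)\rfloor}\|\lambda^0-\lambda^*\|_\infty,\qquad\forall k\in\N.
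\]
\end{corollary}
\begin{proof}
For $k\ge B$, the last update satisfies $l\ge k-B$, so that $a,b\ge k-B-D$. Proposition \ref{prop:macro} thus applies with $k_n=n(B+D)$.
\end{proof}

\subsection{Optimality of the exponent}

When $d(k)\ge p$, the error is zero by Proposition \ref{prop:term}. At every other iteration, no larger integer exponent is valid for all problems with $\ta<1$. The shift by $p$ in $\sigma_0$ was chosen only for this statement.

\begin{proposition}
For each $p\ge1$, there is a scalar affine problem with $0<\ta<1$, started from the usual initial guess, such that, for every schedule and every $k$ with $d(k)<p$,
\[
\|\lambda^k-\lambda^*\|_\infty>\ta^{\,d(k)+1}\|\lambda^0-\lambda^*\|_\infty.
\]
\end{proposition}
\begin{proof}
Take
\[
g=2^{-p-1},\qquad G(x)=gx,\qquad F(x)=2gx+1,\qquad u^{(0)}=0.
\]
Then $\ta=2g=2^{-p}$ and $\lambda^0=0$. For $i\ge1$, we have $\lambda_i^*=1+\ta+\cdots+\ta^{i-1}\in[1,2)$, so that $\|\lambda^0-\lambda^*\|_\infty<2$.

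Put $x_i^k=\lambda_i^*-\lambda_i^k$. Then $x_0^k=0$. For $i\ge1$, we have $x_i^k\ge1$ if $i$ is not updated before $k$, and
\[
x_i^k=g\,(x_{i-1}^a+x_{i-1}^b)
\]
otherwise. All $x_i^k$ are therefore nonnegative. Moreover, by induction on $i$,
\[
d_i(k)<p\quad\implies\quad x_i^k\ge g^{d_i(k)}.
\]
Indeed, the premise never holds for $i=0$, and the conclusion is clear if $i\ge1$ is not updated before $k$. In the remaining case, keep in the above sum only a term whose index attains the minimum in \eqref{eq:depth}, and apply the induction hypothesis to it. With $n=d(k)\le p-1$, we conclude that
\[
\|\lambda^k-\lambda^*\|_\infty\ge g^n=2^{-n}\ta^n\ge2\ta^{n+1}>\ta^{n+1}\|\lambda^0-\lambda^*\|_\infty.\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclu}

The asynchronous Parareal error bound follows from the triangle inequality and a composition of limits, applied once per time subinterval. For $\ta<1$, the resulting exponent is the best one determined by the schedule, wherever the schedule does not already force the exact solution. The simplification relies on information flowing in one direction only. For iterations with cyclic dependencies, as in spatial domain decomposition, this induction is not available and the general theory is still needed.

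\end{document}
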